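# A Stack Proof for the Generalized Magician's Problem with Multiple Workers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the competitive ratio of the Online Worker Assignment (OWA) algorithm of Wu, Bao, Liang, and Ge. As in their model, the task sequence is fixed in advance, rewards lie in known nonnegative ranges, and task costs are independent and at most 1. The expected total cost, averaged over the $L$ workers, is at most the budget $K\ge 1$. We recover their exact ratio and its closed-form lower bound $\max\{1/L,c\}\cdot(1-K^{-1/2})$, where $c$ is the smallest reward lower bound divided by the largest reward upper bound. Earlier analyses, including the one for a single worker, maintain an inequality between distribution functions by induction and then sum a geometric series. We instead spend the resource in last-in-first-out order, after which the key bound follows from the independence of two events. The proof does not need the costs to have densities.

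## 1 INTRODUCTION

In the Generalized Magician's Problem (GMP) [Alaei et al., 2013], tasks with random costs arrive one by one, and each should be accepted with high probability under a hard budget. Wu et al. [2025] introduced the version with multiple workers (GMPMW), in which an accepted task must also be given to a worker who determines its cost and reward. Their main theorem is a competitive ratio for the OWA algorithm.

OWA considers a task only if its consumption so far is at most a baseline $\theta_t$. The baseline is the $\gamma$-quantile of that consumption, where $\gamma$ is the target acceptance probability. The difficulty is to show that the baseline stays one unit below the budget. This comes down to the inequality

$$\theta_t+1\le \mathbb E[\text{consumption before task } t]+\frac1{1-\gamma}.\tag{1}$$

Wu et al. establish this bound through five lemmas and more than eighty numbered equations.

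In this paper, we prove (1) by following a single point of the resource. Release the resource onto a stack as the baseline rises, and pay for tasks from the top. A point that is left over above the bottom unit of the stack must have landed more than one unit high, which has probability at most $\gamma$. It must also have escaped all later costs, which is an independent event. It follows that the expected leftover $D$ satisfies $D\le 1+\gamma D$, and this is (1).

**Main Results** (in the model of Section 3):

- We prove (1) by the stack argument (Lemma 1). The proof uses no inductive invariant, series, or outside result.
- We deduce the main theorem of Wu et al. and its closed-form bound, with the same algorithm and constants (Theorem 3 and Corollary 1). The costs may have any distributions on $[0,1]$, whereas the original proof assumes continuous densities.
- For completeness, we use one-task instances to show that the ratio is tight, and that it is asymptotically optimal when every reward lower bound is 0 (Theorems 4 and 5).

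## 2 RELATED WORK

### 2.1 GMP AND GMPMW

Alaei [2014] introduced the quantile rule for 0-1 costs. Alaei et al. [2013] extended it to costs in $[0,1]$ and obtained the guarantee $1-K^{-1/2}$. Their sand-and-barrier analysis is the closest earlier work, and it is the simplest previous proof of a bound of the form (1) that we know. It shows by induction over the tasks that the distribution function $F_t$ of the consumption satisfies $F_t(w)\le\gamma F_t(w+1)$ below the baseline. It then iterates this inequality and sums the resulting series. Lemma 5 of Wu et al. [2025] is the same invariant, derived there through densities.

Inequality (1), and its use to protect the budget, are therefore due to these authors. Our contribution is its proof. The sand-and-barrier proof is already much shorter than that of Wu et al. Our gain over it is that no property of $F_t$ has to be found and carried from one task to the next. The only fact we use about $F_t$ in proving (1) is the definition of a quantile. Table 1 lists the differences.

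Table 1: Ingredients of the proofs of the baseline bound.

| | Alaei et al. [2013] | Wu et al. [2025] | This paper |
|---|---|---|---|
| Inductive invariant on $F_t$ | Yes | Yes | No |
| Geometric series | Yes | Yes | No |
| Calculations with densities | No | Yes | No |
| Multiple workers | No | Yes | Yes |

### 2.2 ONLINE CONTENTION RESOLUTION

With 0-1 costs, GMP corresponds to online contention resolution for a uniform matroid, whose optimal guarantee was determined by Jiang et al. [2022]. Simple schemes with guarantee $1-O(K^{-1/2})$ were given by Dinev and Weinberg [2023], Aminian et al. [2026], and Dughmi et al. [2026]. These three results concern other algorithms and items of unit size, so they do not give the theorem for OWA.

### 2.3 LAST-IN-FIRST-OUT ARGUMENTS

Reordering work as last-in-first-out is a classical way to explain geometric formulas in queueing theory [Cooper and Niu, 1986]. It is closely tied to splitting a random walk into an independent past and future [Shalmon, 1988]. We borrow this device, but no theorem, from that literature. We are not aware of an earlier use of it for the magician's problem.

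## 3 THE MAGICIAN'S PROBLEM WITH MULTIPLE WORKERS

### 3.1 PROBLEM FORMULATION

There are $L$ workers, a budget $K\ge1$, and tasks $t=1,\dots,T$. Each task is irrevocably discarded or assigned to one worker. Assigning task $t$ to worker $l$ earns a reward $u_{t,l}\in[\underline u_l,\overline u_l]$ and consumes a random amount $r_{t,l}\in[0,1]$ with distribution $\mathcal R_{t,l}$. The reward bounds are known, with $\underline u_l\ge0$ and $\overline u_l>0$. Costs of different tasks are independent, and

$$\frac1L\sum_{t\in[T]}\sum_{l\in[L]}\mathbb E[r_{t,l}]\le K.\tag{2}$$

The total consumption may never exceed $K$.

### 3.2 ONLINE ENVIRONMENT AND COMPETITIVE RATIO

An adversary fixes the sequence $I=(T,\{u_{t,l}\},\{\mathcal R_{t,l}\})$ in advance. The distributions $\mathcal R_{t,l}$ are shown when task $t$ arrives. The reward and the realized cost are shown only after processing.

Let $\mathrm{OPT}(i)$ be the offline optimum on a realization $i$ of the costs. An algorithm is *$\alpha$-competitive* if, for every $I$,

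$$\mathbb E[\mathrm{ALG}]\ge\alpha\max_i\mathrm{OPT}(i),$$

where the expectation is over the costs and the algorithm's own randomness.

## 4 THE ONLINE WORKER ASSIGNMENT (OWA) ALGORITHM

We restate the algorithm of Wu et al. [2025], writing measures in place of densities.

### 4.1 PRE-CALCULATION PHASE

For a vector $\boldsymbol\gamma=(\gamma_1,\dots,\gamma_L)$, write $\gamma=\sum_l\gamma_l$ and $m=\max_l\gamma_l$. OWA chooses an optimal solution of

$$\mathtt P_1:\qquad\max_{\boldsymbol\gamma}\quad \mathtt P_1(\boldsymbol\gamma)=\min_l\Big(\gamma_l+\frac{1}{\overline u_l}\sum_{l'\ne l}\gamma_{l'}\underline u_{l'}\Big)\tag{3}$$

$$\text{s.t.}\qquad K\ge\frac1{(1-\gamma)(1-mL)},\qquad mL<1,\qquad \gamma_l\ge0\ \ \forall l.\tag{4}$$

We denote the optimal value by $\alpha$. Our analysis applies to every feasible $\boldsymbol\gamma$. If $\gamma=0$, all tasks are discarded and $\mathtt P_1(\boldsymbol\gamma)=0$, so we may assume $\gamma>0$. Note also that $\gamma\le mL<1$.

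### 4.2 WORKER-ASSIGNMENT AND PROCESSING PHASES

OWA maintains a probability measure $h_t$, starting from the unit mass $h_1$ at 0, and sets

$$\theta_t=\min\{w:h_t((-\infty,w])\ge\gamma\},\qquad \phi_t=h_t((-\infty,\theta_t])\ge\gamma.\tag{5}$$

Let $\Theta_t$ be the consumption before task $t$. If $\Theta_t\le\theta_t$ and $K-\Theta_t\ge1$, the task goes to worker $l$ with probability $\gamma_l/\phi_t$, and it is discarded with the remaining probability. Otherwise it is discarded. The second test ensures that the budget is never exceeded.

### 4.3 BASELINE-CALIBRATION PHASE

Let $\overline h_t$ be the restriction of $h_t$ to $(-\infty,\theta_t]$, let $\overline g_t=\sum_l(\gamma_l/\gamma)\mathcal R_{t,l}$, and let $p_t=\gamma/\phi_t$. Whatever happens to task $t$, OWA sets

$$h_{t+1}=(h_t-\overline h_t)+(1-p_t)\,\overline h_t+p_t\,\overline h_t*\overline g_t,\tag{6}$$

where $*$ is convolution. This is Eq. (12) of Wu et al. with its terms regrouped. For a fixed sequence $I$, the quantities $h_t$, $\theta_t$, and $\phi_t$ are deterministic.

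## 5 THEORETICAL ANALYSIS

We first prove the bound on the baseline and derive the competitive ratio from it. We then turn to tightness and optimality.

### 5.1 COMPETITIVE RATIO OF THE OWA ALGORITHM

The following lemma contains all of the difficulty. We think of $Y_t$ as the cost offered by task $t$, and we write $|U|$ for the length of a set $U$.

**Lemma 1.** *(Unspent Resource) Let $Y_1,\dots,Y_T$ be independent random variables in $[0,1]$, and let $0\le\theta_1\le\dots\le\theta_T$ be constants. Define*

$$W_1=0,\qquad W_{t+1}=W_t+Y_t\,\mathbf 1\{W_t\le\theta_t\}.\tag{7}$$

*If $\Pr\{W_t<\theta_t\}\le\gamma<1$ for every $t\in[T]$, then for every $n\in[T]$,*

$$\theta_n+1-\mathbb E[W_n]\le\frac1{1-\gamma}.$$

*Proof.* **The stack.** Regard the resource as the points of the positive half-line. When task $t$ arrives, release all points up to $\theta_t+1$. Always pay with the highest released points that are still unspent. That is, a payment of size $y$ takes the points that have less than $y$ of unspent resource above them.

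When task $t$ arrives, the unspent points have total length $\theta_t+1-W_t$. So (7) says that $Y_t$ is paid exactly when at least one unit is unspent, and every payment can be covered. Let $U$ be the set of unspent points when task $n$ arrives. It is a finite union of intervals, and we must show that $\mathbb E|U|\le1/(1-\gamma)$.

**One point.** Fix $x\in(0,\theta_n+1]$. It is released at the deterministic time $s=\min\{t:x\le\theta_t+1\}$, when $x-W_s$ units of unspent resource lie below it. As long as $x$ is unspent, these units are untouched and all payments come from above $x$. Hence

$$x\in U\iff W_{t+1}-W_s\le\theta_t+1-x\quad\text{for all }s\le t<n.\tag{8}$$

Call $x$ *high* if $x-W_s>1$. Call $x$ *safe* if it would survive even if every offer from time $s$ on were paid, that is, if

$$Y_s+\dots+Y_t\le\theta_t+1-x\quad\text{for all }s\le t<n.\tag{9}$$

We make three observations.

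1. *If $x$ is safe, then $x\in U$.* Indeed, $W_{t+1}-W_s\le Y_s+\dots+Y_t$, so (9) implies (8).
2. *If $x$ is high and $x\in U$, then $x$ is safe.* More than one unit stays unspent below $x$ from time $s$ to time $n$. So every offer in that period is paid, and (8) becomes (9).
3. *Being high has probability at most $\gamma$ and is independent of being safe.* Being high implies $W_s<x-1\le\theta_s$. It depends only on $Y_1,\dots,Y_{s-1}$, while being safe depends only on $Y_s,\dots,Y_{n-1}$.

Applying observations 2, 3, and 1 in turn gives

$$\Pr\{x\in U,\ x\text{ high}\}\le\Pr\{x\text{ high},\ x\text{ safe}\}\le\gamma\Pr\{x\text{ safe}\}\le\gamma\Pr\{x\in U\}.\tag{10}$$

**All points.** A point of $U$ that is not high has at most one unit of $U$ below it, so such points have total length at most 1. Integrating (10) over $x$ therefore gives $\mathbb E|U|-1\le\gamma\,\mathbb E|U|$. Since $|U|$ is bounded, $\mathbb E|U|\le1/(1-\gamma)$. □

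We apply the lemma to OWA with its test $K-\Theta_t\ge1$ removed, and find that the test never changes a decision.

**Theorem 1.** *(Sufficient Resource) In the model of Section 3, if $\boldsymbol\gamma\neq 0$ satisfies (4), then $\theta_t\le K-1$ for every $t\in[T]$.*

*Proof.* Draw the algorithm's choices in advance. Let $J_t=l$ with probability $\gamma_l/\phi_t$, and let $J_t=0$ with the remaining probability, independently of everything else. Put $Y_t=r_{t,J_t}$, where $r_{t,0}=0$, and define $W_t$ by (7). This is the consumption of OWA without the budget test.

The offer $Y_t$ is independent of $W_t$. It is drawn from $\overline g_t$ with probability $p_t$ and is 0 otherwise. Thus (6) is the recursion for the distribution of $W_t$, and $W_t$ has distribution $h_t$.

By (5), $\theta_t$ is the $\gamma$-quantile of $W_t$, so $\Pr\{W_t<\theta_t\}\le\gamma$. Since $0\le W_t\le W_{t+1}$, these quantiles are nonnegative and nondecreasing. Lemma 1 therefore applies. Moreover,

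$$\Pr\{W_t\le\theta_t,\ J_t=l\}=\phi_t\cdot\frac{\gamma_l}{\phi_t}=\gamma_l,\tag{11}$$

and this event is independent of $r_{t,l}$. With (2), we get

$$\mathbb E[W_n]=\sum_{t<n}\sum_l\gamma_l\,\mathbb E[r_{t,l}]\le mLK.$$

Lemma 1 and (4) now give

$$\theta_n+1\le mLK+\frac1{1-\gamma}\le mLK+(1-mL)K=K.\qquad\square$$

**Theorem 2.** *(Worker Assignment Probability) Under the assumptions of Theorem 1, OWA assigns each task to worker $l$ with probability exactly $\gamma_l$.*

*Proof.* By Theorem 1, $\Theta_t\le\theta_t$ implies $K-\Theta_t\ge1$. The budget test is thus redundant, so $\Theta_t=W_t$ for all $t$ when OWA uses the choices $J_t$. The claim is then (11). □

**Theorem 3.** *(Competitive Ratio) In the model of Section 3, OWA run with any $\boldsymbol\gamma$ satisfying (4) is $\mathtt P_1(\boldsymbol\gamma)$-competitive. In particular, with an optimal solution of $\mathtt P_1$, it is $\alpha$-competitive.*

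*Proof.* By Theorem 2, the expected reward from task $t$ is $\sum_{l'}\gamma_{l'}u_{t,l'}$. For every worker $l$,

$$\sum_{l'}\gamma_{l'}u_{t,l'}\ \ge\ \gamma_lu_{t,l}+\frac{u_{t,l}}{\overline u_l}\sum_{l'\ne l}\gamma_{l'}\underline u_{l'}\ \ge\ \mathtt P_1(\boldsymbol\gamma)\,u_{t,l}.$$

Take the maximum over $l$ and sum over $t$. The result follows because $\mathrm{OPT}(i)\le\sum_t\max_lu_{t,l}$ for every realization $i$. □

**Corollary 1.** *(Closed-Form Lower Bound) With $c=\min_l\underline u_l/\max_l\overline u_l$, we have $\alpha\ge\max\{1/L,c\}\cdot(1-K^{-1/2})$.*

*Proof.* Take $\gamma_l=(1-K^{-1/2})/L$ for all $l$. Then $1-\gamma=1-mL=K^{-1/2}$, so (4) holds. The objective (3) is at least $(1-K^{-1/2})(1+(L-1)c)/L$. Since $0\le c\le1$, the factor $(1+(L-1)c)/L$ is at least both $1/L$ and $c$. □

**Remark 1.** The magician of Alaei et al. [2013] always accepts when $W_t<\theta_t$, always rejects when $W_t>\theta_t$, and tosses a coin when $W_t=\theta_t$. The proof of Lemma 1 does not depend on how such ties are broken, and the earlier coins simply join $Y_1,\dots,Y_{s-1}$ in observation 3. So it also gives $\theta_t+1\le\gamma K+1/(1-\gamma)$ for that algorithm. This equals $K$ at $\gamma=1-K^{-1/2}$, which reproves their single-worker guarantee.

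### 5.2 TIGHTNESS OF THE COMPETITIVE RATIO

The next two results are also due to Wu et al. [2025], who prove the first using zero reward lower bounds. Both proofs below use a single task with costs uniform on $(0,1]$, which satisfies (2) and always fits in the budget.

**Theorem 4.** *(Tightness) For every $K\ge1$, $L$, and choice of reward bounds, there is a task sequence on which OWA has $\mathbb E[\mathrm{ALG}]=\alpha\max_i\mathrm{OPT}(i)$.*

*Proof.* Let $l$ attain the minimum in (3) for the vector chosen by OWA. Give the task reward $\overline u_l$ with worker $l$, and reward $\underline u_{l'}$ with each other worker $l'$. By Theorem 2, $\mathbb E[\mathrm{ALG}]=\alpha\overline u_l\le\alpha\max_i\mathrm{OPT}(i)$. Theorem 3 gives the reverse inequality. □

### 5.3 OPTIMALITY OF THE OWA ALGORITHM

**Theorem 5.** *(Asymptotic Optimality) If $\underline u_l=0$ for every $l$, no online algorithm has competitive ratio above $1/L$. In this case, $\alpha\to1/L$ as $K\to\infty$.*

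*Proof.* The algorithm decides before seeing any reward, and some worker $l$ receives the task with probability at most $1/L$. Give that worker reward $\overline u_l$ and all other workers reward 0. The ratio on this sequence is at most $1/L$. Together with Theorem 3 and Corollary 1, this gives $(1-K^{-1/2})/L\le\alpha\le1/L$. □

## 6 CONCLUSION

We have reproved the competitive ratio of OWA in the model of Wu et al., without their density assumption. The argument also explains the reserve $1/(1-\gamma)$ in the budget constraint. When the resource is spent in last-in-first-out order, a leftover point lies in the bottom unit of the stack with probability at least $1-\gamma$. The expected leftover is therefore at most $1/(1-\gamma)$.
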